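# Fourier Methods for Sufficient Dimension Reduction in Autoregressions with Normal Innovations and Normal Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement error destroys the low-dimensional structure that sufficient dimension reduction looks for in a time series. We ask when the central mean subspace of the underlying series can still be recovered at a polynomial rate. The underlying series is a $k$-variate autoregression with normal innovations. Its mean is a stable linear map plus a bounded function, and depends nondegenerately on $d$ unknown linear indices of $p$ lags. The measurement errors are normal with known nonsingular covariance, and $p$ and $d$ are known.

No finite degree of smoothness makes the link function estimable at a polynomial rate. We show that the subspace generically is estimable at such a rate if and only if $d\le k$. For $d\le k$, a Fourier estimator attains $N^{-\kappa/2+\tau}$ for any prescribed $\tau>0$, with an explicit $\kappa\in(0,1]$ and no smoothness of the link. This holds uniformly on compact subsets of an open dense set of subspaces, and on all subspaces when $d=1$. Below an explicit noise level $\kappa=1$, so the exponent is the parametric one. For $d>k$, no estimator attains a polynomial rate on any open set of subspaces, however small the fixed error covariance and however many derivatives of the link are bounded. We do not determine whether $\kappa$ is optimal when $\kappa<1$.

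## 1 Introduction

Many series in ecology, economics and medicine are indirect records of the process of interest. The Canadian lynx data, for example, count trapped animals and not the population. When such a process is nonlinear and involves several lags, sufficient dimension reduction replaces the lags by a few linear indices (Li, 1991; Cook and Li, 2002). The indices needed for the conditional mean span the time series central mean subspace (TS-CMS) of Park et al. (2009).

Samadi and De Alwis (2023) adapted the Fourier method of Zhu and Zeng (2006) to this subspace. The attraction of their method is that it finds the indices without estimating the link function. It requires the score of the lag vector, which they obtain from a normality assumption or by kernel estimation from exact observations.

Measurement error changes the problem. Even a normal AR(1) series, once noise is added, has a conditional mean involving every lag. In regression, Carroll and Li (1992) recovered indices from noisy predictors under a linearity condition. Li and Yin (2007) proved an invariance law that is exact for normal predictors and approximate in high dimension. Such conditions cannot be freely imposed in a nonlinear autoregression, where the link determines the law of the predictors.

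Without them one faces deconvolution, and normal errors lead to logarithmic rates for nonparametric regression (Fan and Truong, 1993). The closest results for autoregressions are those of Comte and Taupin (2001) and Dedecker et al. (2014). They allow an unknown innovation law, but take a first-order link that is known up to a finite-dimensional parameter. We know of no published polynomial rate for the TS-CMS when the link is unknown and the measurement errors are normal.

In this paper we determine, for generic subspaces, when such a rate exists. We consider a $k$-variate series with normal innovations, a stable linear plus bounded mean, and $d$ nondegenerate indices. It is observed with normal errors of known covariance.

If $d\le k$, a generic TS-CMS can be estimated at the rate $N^{-\kappa/2+\tau}$ for every $\tau>0$, even for discontinuous links (Theorem 1). The exponent is
$$\kappa=\min\Big\{1,\ \frac{\log(1/\rho)}{\log\lambda}\Big\},$$
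where $\rho<1$ measures the predictability of the indices from their own past, and $\lambda>1$ measures the noise level. The link itself has no polynomial rate under any finite smoothness (Theorem 2). Avoiding the link therefore changes the attainable rate. If $d>k$, the TS-CMS has no polynomial rate either (Theorem 3). In particular, a noisy scalar series permits a polynomial rate for one index but not for two.

Several ingredients are borrowed. Our criterion combines density weighting (Powell et al., 1989) with Fourier weights on residuals (Bierens, 1982). Polynomial deconvolution rates for very smooth targets are known (Pensky and Vidakovic, 1999), as are Hermite moment methods for normal mixtures (Wu and Yang, 2020). The lower bound draws on correlated fine-scale perturbations (Robins et al., 2009) and on storing information in remote digits (Shah and Peters, 2020). The new ingredients are a bound on the latent Fourier transform through linear prediction theory, a truncation that exploits this bound, and an autoregression that imitates a tilted subspace to every order.

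Section 2 gives the model and definitions. Section 3 develops the Fourier method, and Section 4 states the rates. Section 5 assembles the algorithm, Section 6 works out examples, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Central Mean Subspace of a Series Observed with Error

Let $x_t\in\mathbb R^k$ and $X_{t-1}=(x_{t-1}^T,\dots,x_{t-p}^T)^T$. We observe $y_1,\dots,y_N$ from the stationary model
$$x_t=\mu(X_{t-1})+\varepsilon_t,\qquad y_t=x_t+e_t. \tag{1}$$
The innovations $\varepsilon_t\sim N(0,\Sigma)$ and errors $e_t\sim N(0,\Sigma_e)$ are mutually independent and independent of the past. The matrix $\Sigma_e$ is known and positive definite, whereas $\mu$ and $\Sigma$ are unknown.

We write $\varphi$ for the standard normal density in any dimension and $P_S$ for the orthogonal projection onto $S$. The distance between subspaces is $D(S,S')=\|P_S-P_{S'}\|_{\rm op}$.

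**Definition 1.** The *latent TS-CMS* is the smallest subspace $S\subset\mathbb R^{kp}$ such that $\mu(x)$ is almost everywhere a function of $P_Sx$.

Given a basis matrix $B$ of $S$, we use a version $\mu(x)=g(B^Tx)$ and call $g$ the link. To quantify the dependence on each index, we use the candidate matrix of Zhu and Zeng (2006) with normal weights:
$$M(\mu)=\operatorname{Re}\int\psi(\omega)\psi(\omega)^*\varphi(\omega)\,d\omega,\qquad \psi(\omega)=-\int\nabla\{e^{i\omega^Tx}\varphi(x)\}\,\mu(x)^T\,dx .$$
By Fourier uniqueness, $a^TM(\mu)a=0$ exactly when the distributional derivative of $\mu$ along $a$ vanishes. Hence $M(\mu)$ has column space $S$.

Fix $1\le d<kp$ and $A>1$. Let $\Theta$ be the class of models satisfying the following assumptions.

- **(A1)** $\mu(x)=\Phi x+\mu_1(x)$, where $\mu_1$ is measurable and $|\mu_1|\le A$. The $j$th power of the companion matrix of $\Phi=(\Phi_1,\dots,\Phi_p)$ has norm at most $A(1-1/A)^j$ for all $j$.
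- **(A2)** $A^{-1}I\le\Sigma\le AI$.
- **(A3)** $M(\mu)$ has rank $d$, and its $d$th eigenvalue is at least $1/A$.

Every model with a stable linear part, a bounded remainder, nonsingular $\Sigma$ and $\dim S=d$ belongs to $\Theta$ for large $A$. Since $\mu_1$ is bounded, $\Phi=\Phi P_S$. The triple $\vartheta=(S,\Phi,\Sigma)$ lies in the compact set defined by this identity and the bounds above.

The rates depend on a linear normal series associated with $\vartheta$, and on its indices:
$$\xi_t=\sum_{j=1}^p\Phi_j\xi_{t-j}+\varepsilon_t,\qquad W_t=\sum_{j=1}^pB_j^T\xi_{t-j}.$$
Here $B_1,\dots,B_p$ are the $k\times d$ blocks of $B$.

**Definition 2.** The subspace $S$ is *regular* if $B(z)=\sum_jB_jz^{j-1}$ has rank $d$ for some complex $z$. Let $\rho(\vartheta)$ be the largest canonical correlation between $W_t$ and $(W_{t-1},W_{t-2},\dots)$. Put
$$\lambda(\vartheta)^2=1+\max_{|z|=1}\Big\|\Sigma^{-1/2}\Big(I-\sum_j\Phi_jz^j\Big)\Sigma_e^{1/2}\Big\|_{\rm op}^2,\qquad \kappa(\vartheta)=\min\Big\{1,\frac{\log(1/\rho)}{\log\lambda}\Big\},$$
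with $\kappa=1$ when $\rho=0$.

Thus $\lambda^2-1$ is the largest ratio of the spectral density of $e_t$ to that of $\xi_t$.

**Proposition 1.** *We have $\rho<1$ if and only if $S$ is regular, and $\kappa$ is continuous at every triple with regular $S$. The regular subspaces form an open dense set if $d\le k$, and include all subspaces if $d=1$. There are none if $d>k$.*

## 3 Fourier Method to Estimate the Latent TS-CMS

### 3.1 A Fourier Criterion for the Central Mean Subspace

For $m\ge p$, let $\mathbf X$, $\boldsymbol\xi$ and $\mathbf Y_t$ stack the values of $x$, $\xi$ and $y$ at times $t-1,\dots,t-m$. Vectors in $\mathbb C^{kp}$ are padded with zeros when necessary. Write $\Gamma=\operatorname{Cov}(\boldsymbol\xi)$ and $\mathcal W=\sigma(W_s:s<t)$, and define the prediction seminorm
$$\|z\|_*^2=E\big|E[z^T\boldsymbol\xi\mid\mathcal W]\big|^2,\qquad z\in\mathbb C^{km}.$$

**Proposition 2.** *There is a constant $C$ such that, for all models in $\Theta$ and all $z\in\mathbb C^{km}$,*
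$$\big|e^{-z^T\Gamma z/2}Ee^{z^T\mathbf X}\big|\le e^{C|z|+\|z\|_*^2/2},\qquad \big|e^{-z^T\Gamma z/2}E[x_te^{z^T\mathbf X}]\big|\le Ce^{C|z|+z^*\Gamma z/2}.$$

The first bound involves only the predictable part of $z^T\boldsymbol\xi$. The reason is that the link, however rough, acts on the series only through past indices.

We first work near a given triple $\vartheta_0$ with regular $S_0$. Section 5 explains how the data select it. A subscript $0$ on $\Gamma$, $\rho$ or $\lambda$ refers to $\vartheta_0$. Put $\|z\|^2=z^*\Gamma_0z$, and for a matrix $b$ put $\|b\|=\sup_{|\zeta|=1}\|b\zeta\|$. Choose a basis $B_0$ of $S_0$ with $B_0^T\Gamma_0B_0=I$, and let
$$\mathcal B_r=\{b\in\mathbb R^{kp\times d}:\ b^T\Gamma_0b=I,\ \|b-B_0\|\le r\}.$$

Fix $\nu>0$ so small that $\bar\rho=(1+\nu)^2(\rho_0+2\nu)<1$, and fix $0<\gamma\le\nu/10$. Let $V$ be the $km\times d$ matrix for which $V^T\boldsymbol\xi$ is the residual from regressing $W_t$ on $W_{t-1},\dots,W_{t-(m-p)}$ under $\vartheta_0$. Then $\|V\|\le1$ and $\|B_0-V\|\le\rho_0$. The Appendix shows that, for large $m$, there is a neighbourhood $\mathcal N$ of $\vartheta_0$ on which
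$$|z^*(\Gamma-\Gamma_0)z|\le\gamma^2\|z\|^2,\qquad \|V\zeta\|_*\le\gamma|\zeta|\qquad\text{for all }z,\zeta. \tag{2}$$
We fix such an $m$. It does not depend on $N$.

For $\omega\in\mathbb R^{kp}$, define the entire functions
$$F_\omega(z)=e^{-z^T\Gamma_0z/2}E\,e^{(z+i\omega)^T\mathbf X},\qquad G_\omega(z)=e^{-z^T\Gamma_0z/2}E[x_te^{(z+i\omega)^T\mathbf X}].$$
For an entire function $F$ and a multi-index $\alpha$, put
$$[F]_\alpha(b)=(\alpha!)^{-1/2}\,\partial_\zeta^\alpha F(b\zeta)\big|_{\zeta=0}.$$
If $b\in\mathcal B_r$, then $[F_\omega]_\alpha(b)=E[e^{i\omega^TX_{t-1}}h_\alpha(b^TX_{t-1})]$, where the $h_\alpha$ are the orthonormal Hermite polynomials. Our criterion is
$$T(b,\omega)=\sum_\alpha\Big\{[G_\omega]_\alpha(b)\,[F_0]_\alpha(b)-[G_0]_\alpha(b)\,[F_\omega]_\alpha(b)\Big\}. \tag{3}$$
Formally, Parseval's identity turns (3) into
$$\int\operatorname{Cov}\big(x_t,e^{i\omega^TX_{t-1}}\mid b^TX_{t-1}=u\big)\,\frac{f_b(u)^2}{\varphi(u)}\,du,$$
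where $f_b$ is the density of $b^TX_{t-1}$. Thus $T$ measures the dependence left over by the indices $b$. The proofs use the series (3). Let $\|\cdot\|_2$ denote the $L^2$ norm over $|\omega|\le1$.

**Proposition 3.** *After shrinking $\mathcal N$, there are $r\in(0,\gamma/2]$ and $c,C>0$ with the following property. For every model in $\Theta$ with $\vartheta\in\mathcal N$, the subspace $S$ has a basis $B\in\mathcal B_r$, and*
$$c\,D(\operatorname{span}b,S)\le\|T(b,\cdot)\|_2\le C\|b-B\|,\qquad b\in\mathcal B_r .$$

### 3.2 Estimation of the Criterion

Put $w=z+i\omega$ and $\Gamma_e=I_m\otimes\Sigma_e$. An unbiased estimator of $F_\omega(z)$ is
$$\widehat F_\omega(z)=\frac{e^{-z^T\Gamma_0z/2-w^T\Gamma_ew/2}}{N-m}\sum_{t=m+1}^Ne^{w^T\mathbf Y_t}.$$
Inserting $y_t$ in the sum gives an unbiased estimator $\widehat G_\omega(z)$.

A coefficient of degree $l$ has sampling error roughly $N^{-1/2}\lambda_0^l$. In (3), errors in $G$ are multiplied by coefficients of $F$, which decay like $\rho_0^l$. Errors in $F$ receive no such damping. We supply it by truncating along $V$, where Proposition 2 shows that $F$ grows slowly.

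The function $s\mapsto[F]_\alpha(b-V+sV)$ is a polynomial. Delete its terms of degree above $K$, evaluate at $s=1$, and call the result $[F]^K_\alpha(b)$. Set
$$n=\Big\lfloor\frac{\log N}{2\log\lambda_0}\Big\rfloor,\qquad K=\Big\lceil\frac{\log(8^nN)}{\log(1/\gamma)}\Big\rceil,$$
and
$$\widehat T(b,\omega)=\sum_{|\alpha|\le n}\Big\{[\widehat G_\omega]_\alpha(b)\,[\widehat F_0]^K_\alpha(b)-[\widehat G_0]_\alpha(b)\,[\widehat F_\omega]^K_\alpha(b)\Big\}. \tag{4}$$

**Proposition 4.** *If $\gamma$ is small enough given $\nu$ and $\vartheta_0$, then uniformly over models in $\Theta$ with $\vartheta\in\mathcal N$,*
$$E\sup_{b\in\mathcal B_r}\|\widehat T(b,\cdot)-T(b,\cdot)\|_2\le CN^{2\nu}\max\{N^{-1/2},\bar\rho^{\,n}\}.$$

## 4 Rates of Convergence

### 4.1 No More Indices than Series

**Theorem 1.** *Let $d\le k$, let $\mathcal K$ be a compact set of regular subspaces, and let $\tau>0$. There is a constant $C$ such that the estimator $\widehat S$ of Section 5 satisfies*
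$$E\,D(\widehat S,S)\le C\,N^{-\kappa(\vartheta)/2+\tau}$$
*for all $N$ and all models in $\Theta$ with $S\in\mathcal K$.*

When $d=1$, we may take $\mathcal K$ to be the set of all lines. When $\lambda\rho\le1$, the rate is $N^{-1/2+\tau}$. The exponent $1/2$ cannot be exceeded even in a regular parametric submodel observed without error.

The link behaves differently. For an integer $\beta\ge1$ and a set $\mathcal O$ of subspaces, let $\Theta_\beta(\mathcal O)$ consist of the models in $\Theta$ such that $\Phi=0$, $S\in\mathcal O$, and all partial derivatives of $\mu$ up to order $\beta$ are bounded by $A$. Below, $A_0$ depends only on $k$, $p$ and $d$.

**Theorem 2.** *Let $A\ge A_0$. For every $\beta$, every nonempty open $\mathcal O$ and every $\tau>0$,*
$$\liminf_{N\to\infty}\ N^\tau\inf_{\widehat\mu}\sup_{\Theta_\beta(\mathcal O)}E\|\widehat\mu-\mu\|_{L^2(\varphi)}>0 .$$

### 4.2 More Indices than Series

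**Theorem 3.** *Let $k<d<kp$ and $A\ge A_0$. For every positive definite $\Sigma_e$, every $\beta$, every nonempty open $\mathcal O$ and every $\tau>0$,*
$$\liminf_{N\to\infty}\ N^\tau\inf_{\widehat S}\sup_{\Theta_\beta(\mathcal O)}E\,D(\widehat S,S)>0 .$$

When $d>k$, the indices at successive times satisfy an exact linear relation. A link that oscillates at matching frequencies can use this relation to pass information between times. Measurement error hides the oscillations but leaves their joint effect visible. The proof arranges this effect to be that of a different subspace.

## 5 Algorithm to Estimate the Latent TS-CMS

Fix $\mathcal K$ and $\tau$. The proof of Theorem 1 supplies finitely many neighbourhoods $\mathcal N$ and a finite list of reference models, each assigned to one neighbourhood. Neither collection depends on $N$.

1. Compute the empirical characteristic function of $(y_t,\dots,y_{t-p})$.
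2. Select the reference model whose characteristic function is nearest in $L^2(\varphi)$. Take the centre $\vartheta_0$ and the tuning constants of its neighbourhood.
3. Compute $V$ from the normal equations under $\vartheta_0$, and form (4).
4. Minimize $\|\widehat T(b,\cdot)\|_2$ over a finite $N^{-1}$-net of $\mathcal B_r$. Let $\widehat S$ be the span of a minimizer.

Steps 3 and 4 use no estimate of the link or of a score function. For fixed dimensions, the net has polynomially many points.

## 6 Examples

The following examples evaluate the exponent. For scalar series we write $\Sigma=\sigma^2$ and $\Sigma_e=\sigma_e^2$.

**Model 1.** The first model of Samadi and De Alwis (2023) has index vector $(\cos1,-\sin1)^T$ and link $0.5u+0.4e^{-16u^2}$. With normal innovations, $W_t$ has variance about $1.043\sigma^2$ and one-step prediction error variance $\sigma^2\sin^21$. Hence $\rho^2\approx0.321$ and $\lambda^2\approx1+2.86\,\sigma_e^2/\sigma^2$. It follows that $\kappa=1$ for $\sigma_e\le0.85\sigma$.

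**Model 2.** Let $k=d=1$ and $\Phi=0$, with unit index vector $\eta$. Then $\lambda^2=1+\sigma_e^2/\sigma^2$ and
$$\rho^2=1-\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\log\Big|\sum_j\eta_je^{ij\omega}\Big|^2d\omega\Big\}.$$
For $p=2$ this gives $\rho^2=\min(\eta_1^2,\eta_2^2)\le1/2$. Thus $\kappa=1$ for every index vector whenever $\sigma_e\le\sigma$. Step-function links are included.

**Model 3.** Let $p=1$, $\Phi=0$ and $d<k$. The $W_t$ are independent, so $\rho=0$ and $\kappa=1$ at every noise level.

## 7 Conclusion and Discussion

In model (1) under (A1)–(A3), the number of series limits the number of indices that can be estimated at a polynomial rate. Up to that limit, a generic TS-CMS is estimable at a polynomial rate although its link is not. The exponent is the parametric one when $\lambda\rho\le1$.

We do not know whether $\kappa$ is optimal when $\lambda\rho>1$, or whether the factor $N^\tau$ can be removed. Theorem 1 excludes nonregular subspaces, and it uses normal innovations and knowledge of $\Sigma_e$, $p$ and $d$. The reference list in Section 5 comes from a compactness argument, and we have not studied finite-sample performance.

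## Appendix: Proofs of Propositions and Theorems

Constants may depend on the dimensions, $A$, $\Sigma_e$, the centre and the tuning constants. They do not depend on $N$ or on the model within the class considered. We abbreviate $X_{t-1}$ to $X$.

**Lemma 1.** *Under (A1) and (A2), the chain $X_t$ has a unique stationary law. Started at $x$, it is within $C(1+|x|)e^{-j/C}$ of that law in total variation after $j$ steps. The stationary chain is geometrically mixing, $|x_t-\xi_t|\le C$, and $X$ has a density at least $C^{-1}e^{-C|x|^2}$.*

*Proof.* The $p$-step transition density from $x'$ to $x$ is a product of normal densities whose means grow at most linearly. It is therefore at least $C^{-1}\exp\{-C(|x|^2+|x'|^2)\}$. By (A1), a fixed $j\ge p$ satisfies
$$E(|X_{t+j}|\mid X_t)\le|X_t|/2+C.$$
So the $j$-step chain has a geometric drift and a minorization on every ball. Harris's theorem gives the convergence bound, with constants depending only on those of the drift and minorization (Hairer and Mattingly, 2011). Mixing follows by integrating over $x$.

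Iterating (1) gives $x_t-\xi_t=\sum_{j\ge0}\Psi_j\mu_1(X_{t-1-j})$, where the $\Psi_j$ are the summable moving average coefficients of $\xi_t$. This difference is bounded. Finally, integrate the transition bound over a fixed ball of stationary probability at least $1/2$. ∎

**Proof of Proposition 1 and of (2).** Let $\Omega$ be the covariance of the error in predicting $W_t$ from its whole past. Let $f_W$ be the spectral density of $W_t$, normalized to have mean $\operatorname{Cov}(W_t)$. The formula of Wiener and Masani (1957) states that
$$\det\Omega=\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\log\det f_W\Big\}.$$
The function $\det f_W$ is a ratio of trigonometric polynomials. It vanishes identically exactly when $S$ is not regular. Since $\rho<1$ means $\Omega>0$, the first claim follows. The claims about the set of regular subspaces follow by considering the $d\times d$ minors of $B(z)$.

Now let $\vartheta\to\vartheta_0$ with $S_0$ regular, and choose bases $B\to B_0$. The geometric mean on the unit circle of the modulus of a polynomial of bounded degree is continuous in its coefficients (Boyd, 1998). Hence $\det\Omega\to\det\Omega_0>0$. Using predictors with finitely many fixed coefficients shows that every limit point of $\Omega$ is at most $\Omega_0$. These two facts force $\Omega\to\Omega_0$. Thus $\rho$ is continuous at $\vartheta_0$, and so are $\lambda$ and $\kappa$.

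For (2), choose $m$ so that $V^T\Gamma_0V-\Omega_0\le\gamma^2I/2$. Let $V_B$ be formed like $V$, with the same regression coefficients but with $B$ in place of $B_0$. Then $V_B^T\boldsymbol\xi-W_t$ is $\mathcal W$-measurable, so
$$\|V_B\zeta\|_*^2=\zeta^*(V_B^T\Gamma V_B-\Omega)\zeta .$$
As $\vartheta\to\vartheta_0$, we have $V_B\to V$, $\Gamma\to\Gamma_0$ and $\Omega\to\Omega_0$. This gives (2). ∎

**Proof of Proposition 2.** Fix a starting time $t_0<t-m$. Define recursively
$$\tilde x_s=\xi_s+\sum_{j\ge0}\Psi_jg_{s-j},$$
where $g_s=0$ for $s<t_0$ and $g_s=\mu_1(\tilde X_{s-1})$ for $s\ge t_0$. From time $t_0$ onwards, this series follows (1).

The function $\mu_1$ depends only on $B^Tx$, and $B^T\tilde X_{s-1}$ equals $W_s$ plus a linear combination of earlier $g$'s. By induction, $g_s$ is a function of $(W_{s'})_{s'\le s}$. Hence $\tilde{\mathbf X}-\boldsymbol\xi$ is bounded and $\mathcal W$-measurable.

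Let $\boldsymbol\xi'=E[\boldsymbol\xi\mid\mathcal W]$ have covariance $\Gamma'$. The normal vector $\boldsymbol\xi-\boldsymbol\xi'$ is independent of $\mathcal W$. For $z=u+iv$ with $u,v$ real,
$$\big|e^{-z^T\Gamma z/2}Ee^{z^T\tilde{\mathbf X}}\big|=\big|e^{-z^T\Gamma'z/2}Ee^{z^T(\boldsymbol\xi'+\tilde{\mathbf X}-\boldsymbol\xi)}\big|\le e^{C|u|+v^T\Gamma'v/2}.$$
Let $t_0\to-\infty$. Lemma 1 and the uniform exponential moments give the first inequality, because $v^T\Gamma'v\le\|z\|_*^2$. The second follows from
$$E|x_t|e^{u^T\mathbf X}\le e^{C|u|}E(|\xi_t|+C)e^{u^T\boldsymbol\xi}\le Ce^{C|u|+u^T\Gamma u/2}.\qquad∎$$

**Lemma 2.** *If $f$ is entire on $\mathbb C^d$, $a>0$ and $|\alpha|=l$, then*
$$(\alpha!)^{-1/2}|\partial^\alpha f(0)|\le C(1+l)^da^le^{-l/2}\sup_{|\zeta|\le\sqrt l/a}|f(\zeta)| .$$
*In particular, if $|f(\zeta)|\le Ce^{C|\zeta|+a^2|\zeta|^2/2}$, the left side is $O(a_1^l)$ for every $a_1>a$.*

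*Proof.* Apply Cauchy's inequality with radii $\sqrt{\alpha_i}/a$, and then Stirling's formula. ∎

We record some consequences. Put $\|z\|_\dagger=\|z\|_*+\gamma\|z\|$, and use the same symbol for the induced matrix norm. Proposition 2 and (2) give, uniformly for bounded complex $\omega$,
$$|F_\omega(z)|\le Ce^{C|z|+\|z\|_\dagger^2/2},\qquad |G_\omega(z)|\le Ce^{C|z|+(1+\gamma)^2\|z\|^2/2}.$$
Also $\|z\|_\dagger\le(1+2\gamma)\|z\|$. For complex $b$ with $\|b-B_0\|\le\gamma$, it follows that
$$\|V\|_\dagger\le2\gamma,\qquad\|b-V\|_\dagger\le\rho_0+4\gamma. \tag{5}$$
Since $\gamma\le\nu/10$, Lemma 2 yields
$$|[F_\omega]_\alpha(b)|\le C(\rho_0+\nu)^{|\alpha|},\qquad |[G_\omega]_\alpha(b)|\le C(1+\nu)^{|\alpha|}. \tag{6}$$
Therefore (3) converges. Its sum is holomorphic in $(b,\omega)$, and is uniformly bounded for these $b$ and bounded $\omega$.

Let $B\in\mathcal B_\gamma$ span $S$, and put $U=B^TX$. Let $H(X)$ be a polynomial times $e^{i\omega^TX}$, and define
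$$Q_H=\sum_\alpha E[H\,h_\alpha(U)]\,h_\alpha .$$
By (6) and Cauchy's inequality in $\omega$, the coefficients decay geometrically. So $Q_H$ is smooth, and each of its derivatives times any polynomial lies in $L^2(\varphi)$. Moreover, $Q_H\varphi$ is the density of the measure $E[H;\,U\in\cdot\,]$, since the two have the same Laplace transform.

**Lemma 3.** *Take models in $\Theta$ with $\vartheta_j\to\vartheta_0$, bases $B^{(j)}\in\mathcal B_\gamma$ tending to $B_0$, and links $g_j$. Along a subsequence the following hold.*

1. *The laws of $(x_t,X)$ converge, with all exponential moments. The limit law of $X$ dominates $C^{-1}e^{-C|x|^2}dx$.*
2. *Each $Q_H$ converges in $L^2(\varphi)$ to its counterpart under the limit law. So do its derivatives multiplied by polynomials.*
3. *The links converge to a function $g$, with the linear parts converging as matrices and the bounded parts in the weak-star topology of $L^\infty$.*
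4. *In the limit, $E[x_t\mid X]=g(B_0^TX)$. The candidate matrix of this function has column space $S_0$.*

*Proof.* Part 1 follows from Lemma 1. Part 2 then follows from the uniform geometric decay of the coefficients. Part 3 is weak-star compactness.

For $H=e^{i\omega^TX}$, parts 2 and 3 let us pass to the limit in $E[x_tH]=\int g_jQ_H\varphi$. This identifies the conditional mean. Finally, $\psi(\omega)$ integrates $g_j$ against a function that converges in $L^1((1+|u|)du)$. Hence the candidate matrices converge by dominated convergence, and (A3) persists. ∎

**Proof of Proposition 3.** For any $r>0$, a basis $B\in\mathcal B_r$ exists once $\mathcal N$ is small enough. With $H=e^{i\omega^TX}$, Parseval's identity gives
$$T(B,\omega)=\int(gQ_H\,Q_1-gQ_1\,Q_H)\,\varphi=0 .$$
The upper bound follows because $T$ is holomorphic and uniformly bounded.

We next compute the derivative at $B$ in a real direction $\Delta$ with $B^T\Gamma_0\Delta=0$. Put $Z=\Delta^TX$. Differentiating the generating functions gives
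$$\partial_\Delta[F_\omega]_\alpha=\int Q_{ZH}^T\nabla h_\alpha\,\varphi,\qquad \partial_\Delta[G_\omega]_\alpha=\int g\,Q_{ZH}^T\nabla h_\alpha\,\varphi .$$
The first quantity is the $\alpha$th Hermite coefficient of $-\varphi^{-1}\operatorname{div}(\varphi Q_{ZH})$. Summing the four terms of the product rule in (3), we obtain
$$\partial_\Delta T(B,\omega)=\int g\ \operatorname{div}\{\varphi\,(Q_1Q_{ZH}-Q_HQ_Z)\}\,du. \tag{7}$$

Suppose the lower bound fails for every choice of $c$, $r$ and $\mathcal N$. Then there are models with $\vartheta_j\to\vartheta_0$, and normalized matrices $b_j\to B_0$ with $\operatorname{span}b_j\ne S_j$, such that
$$\|T_j(b_j,\cdot)\|_2=o\{D(\operatorname{span}b_j,S_j)\}.$$
By polar decomposition, choose a normalized basis $B^{(j)}$ of $S_j$ for which $B^{(j)T}\Gamma_0b_j$ is symmetric positive definite. Put $E_j=b_j-B^{(j)}$. Then $E_j\to0$, the distance above is $O(\|E_j\|)$, and
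$$B^{(j)T}\Gamma_0E_j=-\tfrac12E_j^T\Gamma_0E_j .$$
Along a subsequence, $E_j/\|E_j\|\to\Delta\neq0$, with $B_0^T\Gamma_0\Delta=0$.

The second derivatives of $T_j$ are uniformly bounded, so $\|\partial_\Delta T_j(B^{(j)},\cdot)\|_2\to0$. Apply (7) in the directions $\Delta-B^{(j)}B^{(j)T}\Gamma_0\Delta$, which tend to $\Delta$, and pass to the limit by Lemma 3. The limiting right side of (7) vanishes for $|\omega|\le1$. It is entire in $\omega$, so it vanishes for all $\omega$.

Differentiate it in $\omega$ along $\Delta a$ at the point $\omega=B_0\zeta$, where $a,\zeta\in\mathbb R^d$. This replaces $H$ by $i(a^TZ)e^{i\zeta^TU}$, and gives
$$\int g\ \operatorname{div}\{e^{i\zeta^Tu}J(u)a\}\,du=0,\qquad J=\varphi\,(Q_1Q_{ZZ^T}-Q_ZQ_Z^T).$$
By Fourier uniqueness, $J\nabla g=0$ in the sense of distributions, for each component of $g$.

The matrix $J$ is smooth and equals $\varphi Q_1^2\operatorname{Cov}(Z\mid U=u)$ almost everywhere. If $\Delta a\ne0$, then $\Delta a\notin S_0$. The lower bound on the law of $X$ then bounds $a^TJa$ below by a positive continuous function. Hence $J(u)$ has kernel $\ker\Delta$ for every $u$, and has a smooth inverse on the range of $\Delta^T$.

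It follows that $g$ is constant along this nonzero range. That contradicts part 4 of Lemma 3. ∎

**Proof of Proposition 4.** Write $l=|\alpha|$. By (5), $\|b-V+sV\|_\dagger\le3$ when $|s|=1/\gamma$. Lemma 2 and Cauchy's inequality in $s$ give
$$|[F_\omega]^K_\alpha(b)-[F_\omega]_\alpha(b)|\le C4^l\gamma^K. \tag{8}$$

Davydov's (1968) inequality bounds a covariance by a constant times the two $L^{2+\gamma}$ norms and the strong mixing coefficient to the power $\gamma/(2+\gamma)$. By Lemma 1, the variance of $\widehat F_\omega(z)$ is therefore at most $C/N$ times the squared $L^{2+\gamma}$ norm of one term, prefactor included.

The vector $\mathbf Y_t$ is a bounded vector plus an $N(0,\Gamma+\Gamma_e)$ vector. For $z=u+iv$ and $|\omega|\le1$, that norm is thus at most
$$C\exp\Big\{C|z|+\tfrac{2+\gamma}2u^T(\Gamma+\Gamma_e)u-\tfrac12u^T(\Gamma_0+\Gamma_e)u+\tfrac12v^T(\Gamma_0+\Gamma_e)v\Big\}.$$
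Comparing spectral densities gives $\Gamma_0+\Gamma_e\le\lambda_0^2\Gamma_0$. Together with (2), this yields
$$\{E|\widehat F_\omega(z)-F_\omega(z)|^2\}^{1/2}\le CN^{-1/2}e^{C|z|+(1+\gamma)^2\lambda_0^2\|z\|^2/2}.$$
The same argument applies to $G$.

By the mean value property, the squared supremum of a holomorphic function on a ball is at most $C$ times its squared integral on a ball of radius larger by one. So the last bound also holds for the supremum over a ball centred at zero, with the radius in place of $\|z\|$.

Lemma 2 and homogeneity now give random variables $Z_l(\omega)$ such that, for all complex $b$,
$$|[\widehat F_\omega-F_\omega]_\alpha(b)|+|[\widehat G_\omega-G_\omega]_\alpha(b)|\le Z_l(\omega)\|b\|^l,\qquad \{EZ_l(\omega)^2\}^{1/2}\le CN^{-1/2}\{(1+\nu)\lambda_0\}^l. \tag{9}$$
For $b\in\mathcal B_r$ and $|s|=\nu$, we have $\|b-V+sV\|\le\rho_0+2\nu$. Cauchy's inequality on this circle gives
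$$|[\widehat F_\omega-F_\omega]^K_\alpha(b)|\le(K+1)\nu^{-K}(\rho_0+2\nu)^lZ_l(\omega). \tag{10}$$
Choose $\gamma$ so small that $\nu^{-K}\le CN^\nu$. This is possible by the definition of $K$.

Decompose each product error in (4), with indices suppressed, as
$$(\widehat G-G)F+\widehat G(\widehat F-F)^K+\widehat G(F^K-F).$$
For $l\le n$ we have $\lambda_0^l\le N^{1/2}$. By (6) and (9), the coefficient of $\widehat G$ then has root mean square at most $C(1+\nu)^l$, even after taking the supremum over $\mathcal B_r$.

Only one factor in each product depends on $\omega$. The Cauchy–Schwarz inequality, with (6) and (8)–(10), therefore bounds the expected contribution of each $\alpha$ by
$$C(K+1)N^{\nu-1/2}(\lambda_0\bar\rho)^l+C/N .$$
There are $O(n^d)$ such terms. Moreover, $N^{-1/2}(\lambda_0\bar\rho)^l\le\max\{N^{-1/2},\bar\rho^{\,n}\}$ for $l\le n$. By (6), the terms of (3) with $l>n$ contribute $O(\bar\rho^{\,n})$. Absorbing the logarithmic factors into $N^\nu$ completes the proof. ∎

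**Proof of Theorem 1.** Let $\mathcal P$ be the compact set of triples with $S\in\mathcal K$. Fix $\vartheta_0\in\mathcal P$, and let $\widehat b$ be the minimizer in step 4. For $\vartheta\in\mathcal N$, compare $\widehat b$ with a net point within $1/N$ of $B$. Proposition 3 gives
$$c\,D(\operatorname{span}\widehat b,S)\le2\sup_b\|\widehat T(b,\cdot)-T(b,\cdot)\|_2+C/N .$$
We have $\bar\rho^{\,n}\le CN^{-\log(1/\bar\rho)/(2\log\lambda_0)}$, and $\bar\rho\to\rho_0$ as $\nu\to0$. For small $\nu$, Proposition 4 therefore bounds the risk by $CN^{-\kappa(\vartheta_0)/2+\tau/2}$. By Proposition 1, we may shrink $\mathcal N$ so that $\kappa(\vartheta)\le\kappa(\vartheta_0)+\tau$ there. The asserted bound then holds on $\mathcal N$.

Cover $\mathcal P$ by finitely many such neighbourhoods. Choose $\delta>0$ so that every closed $\delta$-ball of $\mathcal P$ lies in one of them.

Let $\chi$ denote the characteristic function of $(y_t,\dots,y_{t-p})$. We claim that there is $\delta'>0$ such that two models with $\|\chi-\chi'\|_{L^2(\varphi)}\le\delta'$ have triples within distance $\delta$.

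If not, Lemma 3 gives two sequences of models with distinct limiting triples and the same limiting observed law. As $\Sigma_e$ is fixed, they have the same limiting law of $(x_t,X)$. By Lemma 1, its log-Laplace transform differs from that of $(\xi_t,\dots,\xi_{t-p})$ by $O(|z|)$. It thus determines the covariance of this vector, and hence $\Phi$ and $\Sigma$. By parts 1 and 4 of Lemma 3, it also determines $S$. This contradiction proves the claim.

The functions $\chi$ are uniformly bounded and Lipschitz, so they have a finite $\delta'/4$-net in $L^2(\varphi)$. Its members are the reference models. Assign to each a neighbourhood containing the $\delta$-ball about its triple.

By mixing and Chebyshev's inequality, the empirical characteristic function is within $\delta'/4$ of $\chi$ with probability $1-O(1/N)$. On that event the selected reference model is within $3\delta'/4$ of $\chi$, so the selected neighbourhood contains $\vartheta$. The risk is therefore at most $O(1/N)$ plus the sum of the risks for the finitely many neighbourhoods containing $\vartheta$. ∎

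The remaining proofs use their own auxiliary notation. We write $f\lesssim f'$ for $f\le C(\log N)^Cf'$, and $\mathbf e_i$ for coordinate vectors. Phases take values in $\mathbb R/2\pi\mathbb Z$. Call a real matrix *Diophantine* if every combination of its entries with integer coefficient vector $j$ is either zero or at least $C^{-1}|j|^{-C}$ in absolute value.

We use the following fact. At almost every point of a Euclidean space, all nonzero integer polynomials $P$ of degree at most a fixed $D_0$ satisfy
$$|P|\ge C^{-1}\operatorname{ht}(P)^{-C}. \tag{11}$$
Here $\operatorname{ht}(P)$ is the largest absolute coefficient, and $C$ depends on the point. Indeed, $\{|P|<s\}$ has measure at most $Cs^{1/D_0}$ in a fixed cube (Carbery and Wright, 2001), and the Borel–Cantelli lemma applies.

**Lemma 4.** *Fix a Diophantine matrix $\Xi$ with $kp$ rows and an integer $n\ge1$. Let $X_0$ be standard normal, and let*
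$$x_s=G(X_{s-1},\theta_s)+\varepsilon_s,\qquad y_s=x_s+e_s,\qquad 1\le s\le2N,$$
*where $\theta_s$ is a vector of phases and (A2) holds. Suppose the derivatives of $G$ are $\lesssim1$ up to a sufficiently high order, depending only on $\Xi$ and $n$. Let $\mathbb T$ be the closure of the group of all phase arrays $(\Xi^TX_{s-1})_{s\le2N}$. Consider two ways of choosing the phases:*

1. *$\theta_s=R\,\Xi^TX_{s-1}$, for a given $R\ge1$;*
2. *$(\theta_s)$ is uniform on $\mathbb T$ and independent of $X_0$, $\varepsilon$ and $e$.*

*The two resulting laws of $(y_s)$ are at total variation distance $\lesssim NR^{-n}$.*

*Proof.* Let $f(x,y;\theta)$ be the joint path density for a fixed phase array $\theta$. Let $\theta(x)$ be the array in choice 1, and put
$$I(\theta)=\int f(x,\cdot\,;\theta+\theta(x))\,dx.$$
Fix one scalar coordinate $x_\iota$ of the path. It enters only boundedly many phases. It does so with velocity $Rv$, where $v$ consists of entries of $\Xi$. Let $\mathbb T_\iota$ be the closure of the line generated by $v$.

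Expand $f$ in a Fourier series in these phases, with coefficients $f_j(x,y)$. The other phases keep their values from $\theta+\theta(x)$ and do not involve $x_\iota$.

A derivative of $f$ in $x_\iota$ and the selected phases affects boundedly many factors. It equals $f$ times a polynomial in their normal residuals, with coefficients $\lesssim1$. Its $L^1(dx\,dy)$ norm is therefore $\lesssim1$. Hence $\|\partial_{x_\iota}^nf_j\|_1\lesssim|j|^{-M}$, with $M$ as large as needed.

Averaging $I$ over translates by $\mathbb T_\iota$ deletes exactly the terms with $j^Tv\ne0$. Integrate each of these by parts $n$ times in $x_\iota$. Uniformly in $\theta$, their total $L^1(dy)$ norm is at most
$$\sum_{j^Tv\ne0}(R|j^Tv|)^{-n}\|\partial^n_{x_\iota}f_j\|_1\lesssim R^{-n}.$$

Repeat this for all $O(N)$ coordinates. The groups $\mathbb T_\iota$ sum to $\mathbb T$, so the $L^1$ distance from $I(0)$ to the average of $I$ over $\mathbb T$ is $\lesssim NR^{-n}$. Since $\theta(x)\in\mathbb T$, this average is the observed density under choice 2. ∎

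In both proofs below, we treat $y_{N+1},\dots,y_{2N}$ as the sample. By Lemma 1, its law is within $o(1)$ of the stationary law.

Given a basis $B$, define $g_0$ by $g_0(B^Tx)=\sum_{i\le d}\sin(o_i^Tx)$, where $o_1,\dots,o_d$ is an orthonormal basis of $\operatorname{span}B$. The mean $\mathbf e_1g_0(B^Tx)$ has a candidate matrix of rank $d$. By rotation invariance, its eigenvalues do not depend on $B$. Choose $A_0$ so that this model, with $\Sigma=I$, meets all the bounds defining $\Theta_\beta$ with room to spare. The vanishing perturbations used below then lie in $\Theta_\beta(\mathcal O)$ for large $N$.

**Proof of Theorem 2.** By (11), choose a Diophantine $B$ whose span is in $\mathcal O$. Put $b=N^{-\tau}$ and $R=b^{-1/(\beta+1)}$. Take $\Sigma=I$ and the two links
$$\mathbf e_1\{g_0(u)\pm b\cos(Ru_1)\}.$$
Their perturbations tend to zero with $\beta$ derivatives.

The time shifts of one nonzero linear form are linearly independent. Hence, for $\Xi=B\mathbf e_1$, the phases under choice 2 of Lemma 4 are independent and uniform. Both signs then give the same law.

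Taking $n$ large shows that the two observed laws are $o(1)$ apart. The two means are at least $cb$ apart in $L^2(\varphi)$. Le Cam's two-point inequality completes the proof. ∎

**Proof of Theorem 3.** We construct two models whose subspaces differ by order $\delta=N^{-\tau}$ and whose observed laws are $o(1)$ apart.

*Step 1: relations among the indices.* Put $q=p-1\ge1$, $r=kq$ and $U_s=B^TX_{s-1}$. Let $a(z)=\sum_{i=0}^ra_iz^i$ be the vector of signed maximal minors of the first $k+1$ columns of $B(z)$, padded with zeros to length $d$. Then $B(z)a(z)=0$, which means that
$$\sum_{i=0}^ra_i^TU_{t-i}=0\quad\text{for every path.} \tag{12}$$

For almost every $B$, the vector $(U_t,\dots,U_{t-r})$ determines $(x_{t-1},\dots,x_{t-p-r})$ linearly. This is a rank condition, so one example suffices. Take the first $k+1$ columns of $B(z)$ to be
$$\mathbf e_1,\quad z^q\mathbf e_1+\mathbf e_2,\quad\dots,\quad z^q\mathbf e_{k-1}+\mathbf e_k,\quad z^q\mathbf e_k,$$
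and consider their multiples by $1,z,\dots,z^r$. Elimination from the left produces $z^j\mathbf e_i$ for $0\le j\le r-(i-1)q$. Elimination from the right produces it for $(k-i+1)q\le j\le r+q$. Since $r=kq$, these ranges cover all $j\le r+q$.

Put $a_*=c_*\mathbf e_2$. Choose $(B,c_*)$ so that this rank condition holds, $\operatorname{span}B\in\mathcal O$, and (11) holds with $D_0=k+1$. Then $\Xi=B(a_0,\dots,a_r,a_*)$ is Diophantine. Write the corresponding phases as $\theta_{s,0},\dots,\theta_{s,r},\theta_{s,*}$.

We now identify $\mathbb T$. Encode an integer relation $\sum_{s,i}n_{s,i}a_i^TU_s\equiv0$ by $n_i(z)=\sum_sn_{s,i}z^{-s}$. It reads
$$B(z)\Big\{\sum_{i=0}^rn_i(z)a_i+n_*(z)a_*\Big\}=0 .$$
Its coefficients are integer polynomials of degree at most $k+1$ in $(B,c_*)$. By (11), they vanish identically. Varying $c_*$ gives $n_*=0$.

For $0\le l<r$, write $l=j_1+\dots+j_k$ with $0\le j_i\le q$ and $j_k<q$. Specialize the first $k+1$ columns to
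$$z^{j_1}\mathbf e_1,\ \dots,\ z^{j_k}\mathbf e_k,\ z^{j_k+1}\mathbf e_k .$$
Then $a(z)=\pm z^l(z\mathbf e_k-\mathbf e_{k+1})$, and the relation becomes $n_{l+1}=zn_l$. Thus all integer relations are generated by (12).

A closed subgroup of a torus is determined by its integer relations. Hence
$$\mathbb T=\Big\{\theta:\ \sum_{i=0}^r\theta_{t-i,i}=0\ \text{ for }r<t\le2N\Big\}.$$
Call $(\theta_{t-i,i})_{0\le i\le r}$ *block $t$*. Under the uniform law on $\mathbb T$, the blocks are independent, and any $r$ phases within a block are independent and uniform. All remaining phases are independent and uniform.

*Step 2: the tilt and auxiliary polynomials.* Obtain $B'$ by adding $\delta$ times a fixed vector outside $\operatorname{span}B$ to the first column of $B$. Then $D(\operatorname{span}B,\operatorname{span}B')\ge c\delta$ and $B'a_*=Ba_*$. Put
$$w_s=x_{s,1}-g_0(U_s),\qquad \eta_s=g_0(B'^TX_{s-1})-g_0(U_s).$$
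With unit innovation variance, replacing $B$ by $B'$ multiplies the transition density by $e^{\eta_sw_s-\eta_s^2/2}$. We shall reproduce this factor while keeping $B$.

For $i=1,\dots,r$ we construct a polynomial $\pi_i(v;\eta,w)$, of degree $D_i$ in $v$, such that
$$\pi_i(w;\eta,w)=1,\qquad \int\pi_i(v)P(v)\varphi(v)\,dv=\int\pi_i(v)P(v)\varphi(v-\eta)\,dv=0 \tag{13}$$
for every polynomial $P$ of degree at most $D_1+\dots+D_{i-1}$.

Take an integer $l$ larger than that sum, and let $f=\partial^l(\partial+\eta)^l\varphi$. Integration by parts shows that $f$ and all its derivatives integrate to zero against $P(v)$ and against $P(v)e^{\eta v}$. Set
$$\pi_i(v;\eta,w)=\frac1{(2l)!}\sum_{j=0}^{2l}\binom{2l}j\,\big\{\varphi\,\partial^{2l-j}(1/\varphi)\big\}(w)\ \frac{f^{(j)}(v)}{\varphi(v)} .$$
This polynomial has the required orthogonality. The ratio $f/\varphi$ is a monic polynomial of degree $2l$, so Leibniz's rule shows that $\pi_i=1$ at $v=w$.

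*Step 3: factorization over phases.* By Step 1, a fixed linear left inverse expresses $\eta_{t-i}$ for $0\le i\le r$, and $w_{t-i}$ for $1\le i\le r$, as smooth functions of $\mathbf u=(U_t,\dots,U_{t-r})$. Denote them by $\eta^{[i]}(\mathbf u)$ and $w^{[i]}(\mathbf u)$. They are defined for all $\mathbf u=(u_0,\dots,u_r)$.

Let $L=\log N$. Let $\chi$ be a rescaled smooth cutoff that equals one on $\{|\mathbf u|_\infty\le L\}$ and is supported in $\{|\mathbf u|_\infty<2L\}$. Define
$$\Psi(v_0,\dots,v_r;\mathbf u)=\chi(\mathbf u)\Big(e^{\eta^{[0]}v_0-(\eta^{[0]})^2/2}-1\Big)\prod_{i=1}^r\pi_i(v_i;\eta^{[i]},w^{[i]}).$$
On the larger cube, $\eta^{[i]}/\delta$, $w^{[i]}$ and their derivatives are $\lesssim1$.

Expand $\Psi$ in monomials in $v_1,\dots,v_r$ and in a real Fourier series on that cube. Listing the terms by increasing frequency gives
$$\Psi=\delta\sum_{j\ge1}f_j(v_0)\,t_{j0}(u_0)\prod_{i=1}^rv_i^{\alpha_{ji}}t_{ji}(u_i).$$
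Here $\alpha_{ji}\le D_i$, and the $t_{ji}$ are products of sines and cosines with frequencies $O(j)$. For all fixed $l$ and $M'$, smoothness in $\mathbf u$ gives
$$|f_j^{(l)}(v)|\lesssim j^{-M'}\delta^{(l-1)_+}e^{|v|}.$$

For a large integer $M$, put
$$c_0(v,u,\theta)=2^r\delta^{1/(r+1)}\sum_jj^{rM}f_j(v)\,t_{j0}(u)\cos j\theta,$$
$$c_i(v,u,\theta)=\delta^{1/(r+1)}\sum_jj^{-M}v^{\alpha_{ji}}t_{ji}(u)\cos j\theta,\qquad1\le i\le r.$$
Each $c_i$ has mean zero in $\theta$. Over a block, the mean of $\prod_i\cos(j_i\theta_i)$ is $2^{-r}$ if all the $j_i$ are equal, and zero otherwise. Hence, on the cube,
$$E_\theta\prod_{i=0}^rc_i(v_i,u_i,\theta_i)=\Psi(v_0,\dots,v_r;\mathbf u). \tag{14}$$

*Step 4: an exact identity.* Define
$$\Pi(v)=\prod_{i=0}^r\{1+c_i(v,u,\theta_i)\},\qquad \Lambda(v;u,\theta)=\Pi(v)-\int(\Pi-1)\varphi .$$
Then $\Lambda\varphi$ is a signed kernel of total mass one. We claim that, on every path with $\max_s|U_s|_\infty\le L$,
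$$E_\theta\prod_{s=1}^{2N}\Lambda(w_s;U_s,\theta_s)=\prod_{t=r+1}^{2N}e^{\eta_tw_t-\eta_t^2/2}. \tag{15}$$

To see this, expand the left side. At each time $s$, a term selects a set $I_s\subset\{0,\dots,r\}$ of factors $c_i$. Their common argument $v_s$ is either set equal to $w_s$ or, if $I_s\ne\emptyset$, integrated against $-\varphi$.

The phase average vanishes unless the selected phases form a union of complete blocks. In that case (14) replaces each selected block by $\Psi$. The resulting function of $(v_s)$ factorizes over $s$. Its factor at time $s$ is the product of $\pi_i(v_s;\eta_s,w_s)$ over $i\in I_s\setminus\{0\}$, multiplied by $e^{\eta_sv_s-\eta_s^2/2}-1$ if $0\in I_s$.

If $I_s\ne\emptyset$, this factor integrates to zero against $\varphi$. For $I_s=\{0\}$ this is immediate. Otherwise, apply (13) to the largest $i\in I_s$.

So only terms with every $v_s=w_s$ survive, and in them every $\pi_i$ equals one. Each selected block $t$ contributes $e^{\eta_tw_t-\eta_t^2/2}-1$. Summing over sets of blocks proves (15).

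*Step 5: realization by a smooth link.* Put $\bar D=\sum_iD_i$ and
$$b=\delta^{1/\{2(r+1)(\bar D+2)\}},\qquad R=b^{-1/(\beta+1)},\qquad\Sigma=(1-b^2)I .$$
Choose a fixed $n$ with $R^{-n}\le N^{-2}$. This is possible because $\bar D$ depends only on $r$. Then choose $M\ge\beta+2$ large enough for Lemma 4.

Every nonempty product of the $c_i$ carries a factor $\delta^{1/(r+1)}$. At most $\bar D$ derivatives in $v$ can fall on $c_1,\dots,c_r$. Therefore, for each fixed $l\ge1$,
$$|\partial_v^l\Lambda|\lesssim\delta^{1/(r+1)+(l-\bar D-1)_+}e^{2|v|}\le b^{2l}e^{2|v|}. \tag{16}$$
The same bound holds after up to $M-2$ derivatives in $(u,\theta)$. Let $\mathrm{He}_l$ be the monic Hermite polynomials. The moments
$$m_l(u,\theta)=\int\mathrm{He}_l\,\Lambda\varphi=\int(\partial_v^l\Lambda)\varphi$$
are then $\lesssim b^{2l}$ in absolute value, together with those derivatives.

There is a smooth function $Y(\theta_*;\mathbf m)$, defined for $\mathbf m$ near $0\in\mathbb R^n$, such that $\mathrm{He}_l(Y)$ has mean $\mathbf m_l$ over $\theta_*$ for $1\le l\le n$. We construct it as follows.

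Gaussian quadrature with $n+1$ nodes gives a step function on the circle for which these $n$ means vanish. Add adjustable multiples of $n$ smooth nonnegative bumps, supported inside distinct steps. Up to nonzero column factors, the Jacobian of the means is the matrix of values of $\mathrm{He}_l'$ at $n$ distinct nodes. This matrix is nonsingular. Smoothing the jumps away from the bumps changes the means by an arbitrarily small additive constant. The inverse function theorem now gives $Y$.

Define
$$G(x,\theta)=\mathbf e_1\Big\{g_0(B^Tx)+b\,Y\big(\theta_*;(b^{-l}m_l(B^Tx,\theta))_{l\le n}\big)\Big\},$$
$$G'(x,\theta)=\mathbf e_1\{g_0(B'^Tx)+b\,Y(\theta_*;0)\}.$$
Our two models have the means
$$\mu(x)=G(x,R\,\Xi^Tx),\qquad\mu'(x)=G'(x,R\,\Xi^Tx).$$
The first is a function of $B^Tx$. The second is a function of $B'^Tx$, since $Ba_*=B'a_*$. The oscillating terms have derivatives up to order $\beta$ of size $\lesssim bR^\beta=1/R$, which tend to zero. For large $N$, both models therefore lie in $\Theta_\beta(\mathcal O)$, with subspaces $\operatorname{span}B$ and $\operatorname{span}B'$.

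*Step 6: comparison of the observed laws.* By Lemma 4, we may take the phases in both models to be uniform on $\mathbb T$, at a cost of $o(1)$ in total variation.

First average over the independent phases $\theta_{s,*}$. In the first model, Mehler's formula gives the conditional density of $w_s$ as
$$\varphi(w)\sum_{l\ge0}\frac{b^l}{l!}\,E_{\theta_*}\{\mathrm{He}_l(Y)\}\,\mathrm{He}_l(w).$$
The sum agrees with the Hermite expansion of $\Lambda$ through degree $n$. Its remainder is $O(b^{n+1})$ in $L^2(\varphi)$, because $Y$ is bounded. The remainder of $\Lambda$ is at most $\|\partial_v^{n+1}\Lambda\|_{L^2(\varphi)}\lesssim b^{n+1}$, by (16).

So this density is within $\epsilon_N\lesssim b^n\le N^{-2}$ of $\Lambda\varphi$ in $L^1$, uniformly in the past and in the other phases. Replacing all $2N$ kernels changes the latent path density by at most $(1+\epsilon_N)^{2N}-1=o(1)$ in $L^1$.

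Let $\mathbb Q$ be the following path law. The initial state is standard normal. Given the past, $w_t$ is $N(0,1)$ for $t\le r$ and $N(\eta_t,1)$ for $t>r$. The other coordinates of $x_t$ are independent $N(0,1-b^2)$.

By (15), the phase average of the replaced density equals the density of $\mathbb Q$ on $\{\max_s|U_s|_\infty\le L\}$. By normal tail bounds, this event has $\mathbb Q$-probability $1-o(1)$. The first randomized latent law is a probability law, so it is within $o(1)$ of $\mathbb Q$ in total variation.

The same kernel estimate applies to the second randomized model. Its latent law is within $o(1)$ of the law defined like $\mathbb Q$, but with $w_t$ conditionally $N(\eta_t,1)$ for all $t\ge1$.

These two reference chains have the same transitions after time $r$. By Lemma 1, their laws on times $N+1,\dots,2N$ are $o(1)$ apart. Adding measurement error cannot increase total variation, so the two observed laws are $o(1)$ apart.

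The subspaces differ by at least $cN^{-\tau}$. Le Cam's two-point inequality proves the theorem. ∎
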